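# Self-Affine Sets and Recurrent Neural Networks – The Box-Counting Dimension Need Not Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) with small weights and symbolic input is a contractive iterated function system, and its activations trace out a fractal. Tiňo and Hammer (2003) bounded the Hausdorff, lower box-counting and upper box-counting dimensions of this fractal in terms of the input entropy. We show that the three dimensions can all differ. This happens for three linear neurons with recurrent matrix diag(1/2, 1/8, 1/64), when one input parameter is irrational and sufficiently well approximable by rationals. The activation set is then a self-affine set without a box-counting dimension, which answers a long-standing question of fractal geometry. A fourth neuron makes the example strongly separated. Using the recently announced entropy-rate formula for self-similar measures, we show that three and four are the smallest possible numbers of neurons among non-singular linear networks. For every smooth sigmoid, including tanh and the logistic function, we also construct networks with arbitrarily small, singular recurrent matrices whose upper box-counting dimension almost attains the entropy bound, while the lower one is an arbitrarily small fraction of it.

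## 1 Introduction

Recurrent networks that read symbolic sequences develop clustered activation patterns before they have learned anything (Kolen, 1994; Christiansen & Chater, 1999). For small weights this *architectural bias* has a simple cause. Each input symbol acts on the state space as a contraction, so the network behaves like a finite memory machine (Hammer & Tiňo, 2003), and its activations approach the attractor of an iterated function system (IFS).

Tiňo and Hammer (2003) proposed the dimension of this attractor as a means of comparing networks and following the effect of training. They bounded its Hausdorff dimension and its two box-counting dimensions by scaled versions of the input entropy, and compared the bounds with numerical box counts. Dimensions of recurrent states are still being estimated and bounded (Mayer & Obst, 2022; Fadera, 2025).

Measuring a box-counting dimension presupposes that the number of occupied boxes grows with a definite exponent. Does it? For linear neurons the attractor is a self-affine set, and we meet an old question of fractal geometry: *does every self-affine set have a box-counting dimension?* The answer is known to be positive for self-similar sets with arbitrary overlaps (Falconer, 1989), and for carpets and sponges built on a grid (Bedford, 1984; McMullen, 1984; Kenyon & Peres, 1996). It is positive for almost all translations of affine maps of norm below 1/2 (Falconer, 1988; Solomyak, 1998). It is also positive under irreducibility and separation hypotheses (Bárány, Hochman & Rapaport, 2019; for recent work in higher dimensions see Li, Pan & Zhang, 2026). Counterexamples have been found in neighboring settings, by restricting the input to a language that no finite automaton describes (Jurga, 2023) or by allowing bi-Lipschitz maps (Baker et al., 2025).

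We show that the answer is negative. The counterexample consists of finitely many affine maps of $\mathbb R^3$ with a common invertible diagonal linear part, driven by unrestricted input. In $\mathbb R^4$ its pieces can be made disjoint. For a common invertible linear part, neither ambient dimension can be lowered. This last statement, and nothing else in the paper, relies on a recent preprint (OpenAI, 2026).

The failure carries over to non-linear networks with arbitrarily small recurrent weights. If the activation function has an affine stretch, four neurons with a non-singular recurrent matrix suffice. For an arbitrary smooth sigmoid we use more neurons and a singular recurrent matrix. The activations then display almost the whole input entropy at some resolutions and almost none of it at others.

Sections 2 and 3 recall what we need about fractal dimensions, IFSs and rational approximation. The self-affine counterexamples are constructed in Section 4, and Section 5 shows that they are minimal. In Section 6 we translate them into RNNs, and Section 7 treats smooth sigmoids. Section 8 relates the results to earlier work, and Section 9 concludes.

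## 2 Fractal dimensions

We write $|\cdot|$ for the maximum norm on $\mathbb R^N$, and $\|\mathbf W\|$ for the largest singular value of a matrix $\mathbf W$. The notation $X\lesssim Y$ means $X\le CY$, with $C$ independent of the scales and word lengths involved. For a bounded set $K$, let $N_\delta(K)$ be the least number of closed axis-parallel cubes of side $\delta$ that cover $K$.

**Definition 2.1** *The lower and upper box-counting dimensions of $K$ are*

$$\dim_B^-K=\liminf_{\delta\to0}\frac{\log N_\delta(K)}{-\log\delta},\qquad \dim_B^+K=\limsup_{\delta\to0}\frac{\log N_\delta(K)}{-\log\delta}.$$

*The box-counting dimension of $K$ exists if they are equal.*

Both may be computed along any sequence $\delta_n\to0$ with $\log\delta_{n+1}/\log\delta_n\to1$. The Hausdorff dimension $\dim_HK$ is the infimum of those $s>0$ for which $K$ has countable covers $\{B_i\}$ with $\sum_i(\operatorname{diam}B_i)^s$ arbitrarily small. We always have

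$$\dim_HK\le\dim_B^-K\le\dim_B^+K. \tag{1}$$

Lipschitz maps increase none of the three dimensions. Together with the standard product inequalities (Falconer, 1990), this gives the following.

**Lemma 2.2** *Let $K$ and $C$ be compact, and suppose that $K'\subseteq K\times C$ projects onto $K$. Then each of the three dimensions satisfies*

$$\dim K\le\dim K'\le\dim K+\dim_B^+C.$$

## 3 Affine IFS and rational approximation

### 3.1 Iterated function systems

An IFS is a family of contractions $f_a$ indexed by a finite alphabet $\mathcal A$. Its attractor is the unique non-empty compact set with $K=\bigcup_af_a(K)$. For a word $w=a_1\dots a_n$ we put $f_w=f_{a_1}\circ\dots\circ f_{a_n}$, so $a_1$ is the most recent input. The IFS falls into the *disjoint case*, or is *strongly separated*, if the sets $f_a(K)$ are pairwise disjoint.

The attractor is *self-affine* if the maps are invertible and affine. Our self-affine sets are *homogeneous*. They are given by one non-singular matrix $\mathbf W$ of spectral radius below 1 and a finite set $D\subset\mathbb R^N$ of *digits*:

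$$f_{\mathbf d}(\mathbf x)=\mathbf W(\mathbf x+\mathbf d),\qquad K=\Big\{\sum_{i\ge1}\mathbf W^i\mathbf d_i\ \Big|\ \mathbf d_i\in D\Big\}. \tag{2}$$

For $w=\mathbf d_1\dots\mathbf d_n$ let $S(w)=\sum_{i\le n}\mathbf W^i\mathbf d_i$. We call $f_w(K)=S(w)+\mathbf W^nK$ a *piece of level $n$*.

### 3.2 Rational approximation

The facts in this subsection can be found in (Bugeaud, 2004). Let $\theta$ be irrational. If $q$ is the denominator of a continued fraction convergent of $\theta$, then

$$|a+b\theta|\ge\frac1{2q}\quad\text{for all integers }(a,b)\ne(0,0)\text{ with }|b|<q. \tag{3}$$

The *irrationality exponent* $\omega(\theta)$ is the supremum of those $\tau$ for which $|\theta-p/q|<q^{-\tau}$ holds for infinitely many fractions $p/q$. Numbers with $\omega(\theta)=\infty$, such as $\sum_{i\ge1}10^{-i!}$, are *Liouville numbers*. They form a residual set. By Jarník's theorem, $\{\theta\mid\omega(\theta)\ge\tau\}$ has Hausdorff dimension $2/\tau$ for $\tau\ge2$.

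## 4 Dimension estimates for $K_\theta$

For $0<\theta<1$, let $K_\theta\subset[0,1]^3$ be the set (2) with

$$\mathbf W=\operatorname{diag}\Big(\frac12,\frac18,\frac1{64}\Big)$$

and the 199 digits

$$D_\theta=\big(\{0,1,\theta\}\times\{0\}\times\{0,\dots,63\}\big)\ \cup\ \big(\{0\}\times\{1,\dots,7\}\times\{0\}\big). \tag{4}$$

We write a digit as $(e,j,k)$. The pair $(j,k)$ takes 71 values and the pair $(e,j)$ takes 10 values. A sequence of digits codes the point

$$(x,y,z)=\Big(\sum_ie_i2^{-i},\ \sum_ij_i8^{-i},\ \sum_ik_i64^{-i}\Big).$$

We work at the scales $\delta_n=64^{-n}$. A *rod* of order $n$ is an axis-parallel box with sides $4^{-n},\delta_n,\delta_n$. It consists of $16^n$ cubes of side $\delta_n$. Fixing $k_i$ for $i\le n$ and $(e_i,j_i)$ for $i\le2n$ confines the coded point to one rod.

### 4.1 Upper bounds

**Theorem 4.1** *If $\theta$ is rational, then $\dim_B^+K_\theta\le\log_{64}22720$. If $\theta$ is irrational, then*

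$$\dim_B^-K_\theta\le\log_{64}22720+\frac1{3\,\omega(\theta)}.$$

Proof: Suppose that $0\le p\le q$ and $|\theta-p/q|\le4^{-n}$. In the sum $\sum_{i\le n}e_i2^{-i}$, replace every occurrence of $\theta$ by $p/q$. The sum moves by at most $4^{-n}$ and becomes a multiple of $1/(q2^n)$ in $[0,1)$. For a given digit sequence, record

- this multiple, for which there are at most $q2^n$ possibilities;
- the pairs $(j_i,k_i)$ for $i\le n$, with $71^n$ possibilities;
- the pairs $(e_i,j_i)$ for $n<i\le2n$, with $10^n$ possibilities.

The record confines $y$ and $z$ to intervals of length $\delta_n$, and $x$ to an interval of length $3\cdot4^{-n}$. So three rods cover all points with a given record, and

$$N_{\delta_n}(K_\theta)\le3q\,(2\cdot71\cdot10\cdot16)^n=3q\cdot22720^n. \tag{5}$$

If $\theta=p/q$, then (5) holds for every $n$, which proves the first claim.

Let $\theta$ be irrational and $0<\tau<\omega(\theta)$. There are fractions $p/q\in[0,1]$ with arbitrarily large $q$ and $|\theta-p/q|<q^{-\tau}$. For each of them, (5) holds with $n=\lfloor\tau\log_4q\rfloor$, and $q\le4^{(n+1)/\tau}$. Hence $\dim_B^-K_\theta\le\log_{64}22720+1/(3\tau)$. Let $\tau\to\omega(\theta)$. $\square$

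The next bound adapts an argument of McMullen (1984).

**Theorem 4.2** *For every $\theta$, $\dim_HK_\theta\le\log_{64}15376$.*

Proof: Let $\nu(\mathbf d)$ be the number of digits that have the same pair $(e,j)$ as $\mathbf d$. It equals 64 for 192 digits and 1 for the other seven. Therefore the numbers $\nu(\mathbf d)^{-1/2}/31$ sum to 1. Give the space of digit sequences the corresponding Bernoulli measure.

Put two sequences in the same *class of order $n$* if they have the same first $n$ digits and the same pairs $(e_i,j_i)$ for $n<i\le2n$. Each class is coded into one rod. With $\alpha_n=n^{-1}\sum_{i\le n}\log\nu(\mathbf d_i)$, the class of $\mathbf d_1\mathbf d_2\dots$ has measure

$$31^{-2n}\prod_{i\le n}\nu(\mathbf d_i)^{-1/2}\prod_{n<i\le2n}\nu(\mathbf d_i)^{1/2}=961^{-n}\exp\big(n(\alpha_{2n}-\alpha_n)\big).$$

Fix $\varepsilon>0$. Since $\alpha_n$ is bounded, $\alpha_{2n}-\alpha_n>-\varepsilon$ for infinitely many $n$, as one sees along the powers of 2. So every sequence lies, for infinitely many $n$, in a class of measure at least $961^{-n}\exp(-\varepsilon n)$. There are at most $961^n\exp(\varepsilon n)$ such classes of order $n$.

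For any $n_0$, the cubes in the rods of these classes, taken over all $n\ge n_0$, cover $K_\theta$. The sum of the $s$-th powers of their diameters is at most

$$\sum_{n\ge n_0}(961\cdot16)^n\exp(\varepsilon n)\,64^{-sn}.$$

If $64^s>15376\exp(\varepsilon)$, this tends to 0 as $n_0\to\infty$. Let $\varepsilon\to0$. $\square$

### 4.2 Lower bounds

**Theorem 4.3** *For every $\theta$, $\dim_B^-K_\theta\ge\log_{64}19440$. For every irrational $\theta$,*

$$\dim_B^+K_\theta\ge\log_{64}24576.$$

Proof: In both parts we use sequences made of three blocks, of lengths $n$, $n$ and $4n$, followed by the digit $(0,0,0)$ forever. The third block is an arbitrary word in the digits $(0,0,0)$ and $(1,0,0)$.

For the first claim, allow in the first block the 135 digits with $e\ne\theta$. Allow in the second block the 9 digits with $e\ne\theta$ and $k=0$. By uniqueness of finite expansions in the bases 2, 8 and 64, we obtain $(135\cdot9\cdot16)^n=19440^n$ distinct points of $\delta_n\mathbb Z^3$. A cube of side $\delta_n$ contains at most 8 of them.

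For the second claim, let $q$ be the denominator of a convergent of $\theta$, and take $n$ with $2^n\le q<2^{n+1}$. For a word $e_1\dots e_n$ over $\{0,1,\theta\}$ we have

$$X=\sum_{i\le n}e_i2^{-i}=2^{-n}(a+b\theta),\qquad0\le a,b<2^n.$$

Here the binary digits of the integers $a$ and $b$ mark the positions of $1$ and $\theta$, respectively. Thus $(a,b)$ determines the word. By (3), the $3^n$ values of $X$ are at least $4^{-n-1}$ apart.

Allow in the first block all 192 digits $(e,0,k)$, and in the second block the 8 digits $(0,j,0)$, $0\le j\le7$. This gives $(192\cdot8\cdot16)^n=24576^n$ sequences. The coordinates $y$ and $z$ of the coded point are multiples of $\delta_n$, and they determine all $j_i$ and $k_i$. The first coordinate is $x=X+X'$, where $X'\in\delta_n\mathbb Z\cap[0,4^{-n})$ determines the third block.

Consider a cube of side $\delta_n$. It admits at most two values of $y$ and two of $z$. It confines $X$ to an interval of length $2\cdot4^{-n}$, which leaves at most nine values. For each of these it admits at most two values of $X'$. Hence

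$$N_{\delta_n}(K_\theta)\ge24576^n/72. \tag{6}$$

Since $\theta$ has infinitely many convergents, (6) holds for infinitely many $n$. $\square$

### 4.3 Comparison of the bounds

To five decimal places, the logarithms to base 64 of $15376$, $19440$, $22720$ and $24576$ are $2.31807$, $2.37446$, $2.41195$ and $2.43083$. Theorems 4.1–4.3 therefore give our main result.

**Corollary 4.4** *Let $\theta\in(0,1)$ be irrational with $\omega(\theta)\ge20$, for example $\theta=\sum_{i\ge1}10^{-i!}$. Then*

$$\dim_HK_\theta<2.319,\qquad2.374<\dim_B^-K_\theta<2.429,\qquad\dim_B^+K_\theta>2.430.$$

*In particular, the self-affine set $K_\theta$ has no box-counting dimension.*

These parameters form a residual subset of $(0,1)$ of Hausdorff dimension $1/10$. The overlaps between the pieces of $K_\theta$ can be removed at the cost of one more coordinate.

**Theorem 4.5** *There is a homogeneous affine IFS on $\mathbb R^4$, with a non-singular diagonal linear part, that falls into the disjoint case and whose attractor $K'$ satisfies*

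$$\dim_HK'<\dim_B^-K'<\dim_B^+K'.$$

Proof: Take $\theta$ as in Corollary 4.4 and list $D_\theta$ as $\mathbf d^{(1)},\dots,\mathbf d^{(199)}$. Use the matrix $\operatorname{diag}(\mathbf W,\kappa)$ with $\kappa=199^{-1000}$, and the digits $(\mathbf d^{(a)},a)$.

The fourth coordinate is governed by the maps $v\mapsto\kappa(v+a)$. They fall into the disjoint case, and hence so does the whole IFS. Their attractor $C$ has box-counting dimension $0.001$. The set $K'$ lies in $K_\theta\times C$ and projects onto $K_\theta$. By Lemma 2.2,

$$\dim_HK'<2.320<2.374<\dim_B^-K'<2.430<\dim_B^+K'.\qquad\square$$

The gap comes from the first $n$ symbols. They produce $3^n$ sums $X$, although their natural scale $2^{-n}$ leaves room for only about $2^n$. Whether the surplus is visible at the finer scale $4^{-n}$ depends on the rational approximations of $\theta$. The other two coordinates make it count. The third rewards the use of these digits during the first $n$ steps. The second rewards leaving $x$ untouched during the next $n$ steps, so that the fine structure of the sums is not blurred.

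## 5 Existence of the dimension in smaller state spaces

We now show that homogeneous counterexamples cannot be found in fewer dimensions. Throughout this section, $K$ is a set of the form (2), and $H$ denotes Shannon entropy.

We use the following case of the entropy-rate formula (OpenAI, 2026). Let $0<|\beta|<1$, and let $Y_1,Y_2,\dots$ be independent, identically distributed real random variables with finitely many values. Put $Z_k=\sum_{i\le k}\beta^{i-1}Y_i$, and let $\eta$ be the law of $\lim_kZ_k$. Then

$$\dim_H\eta=\min\Big\{1,\ \lim_{k\to\infty}\frac{H(Z_k)}{-k\log|\beta|}\Big\}.$$

The measure $\eta$ is exact dimensional (Feng & Hu, 2009), so $H(\lfloor Z_k/\beta^k\rfloor)/(-k\log|\beta|)$ tends to $\dim_H\eta$. Subtracting, we obtain

$$\dim_H\eta<1\quad\Longrightarrow\quad H\big(Z_k\ \big|\ \lfloor Z_k/\beta^k\rfloor\big)=o(k). \tag{7}$$

Let $N(E;B)$ be the least number of translates of $B$ that cover $E$. Put

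$$Q=[-1,1]^N,\qquad M_n=N(K;\mathbf W^nQ),\qquad|\mathbf v|_n=|\mathbf W^{-n}\mathbf v|.$$

Fix $R\ge1$ such that $|\mathbf W^m\mathbf v|\le R|\mathbf v|$ for all $m\ge0$ and all $\mathbf v$.

**Lemma 5.1** *For every parallelepiped $B\subseteq R\,\mathbf W^nQ$,*

$$N(K;B)\gtrsim M_n\,N(\mathbf W^nK;B). \tag{8}$$

*The limit $h=\lim_nn^{-1}\log M_n$ exists. If all eigenvalues of $\mathbf W$ have the same modulus, then $K$ has a box-counting dimension.*

Proof: Choose a maximal family of pieces of level $n$ whose mutual distances in the norm $|\cdot|_n$ exceed $2R$. All pieces of level $n$ have bounded diameter in this norm, so by maximality the family has $\gtrsim M_n$ members. No translate of $B$ meets two of them. This proves (8).

Taking $B=\mathbf W^{n+m}Q$ gives $M_{n+m}\gtrsim M_nM_m$. Also $M_n\lesssim\operatorname{card}(D)^n$, so Fekete's lemma yields a finite limit $h$.

If all eigenvalues have modulus $\lambda$, the norms of $\lambda^{-n}\mathbf W^n$ and its inverse grow at most polynomially. Then $M_n$ and $N_{\lambda^n}(K)$ agree up to factors polynomial in $n$. $\square$

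The next lemma bounds the number of carries between two blocks of digits. The use of algebraic conjugates for such purposes goes back to Garsia (1962).

**Lemma 5.2** *Let $\lambda\ne0$ be real and let $E\subset\mathbb R$ be finite. Let $\Gamma_n$ be the set of numbers that can be written both as $\sum_{i=0}^{n-1}e_i\lambda^{-i}$ and as a finite sum $\sum_{i\ge1}e_i'\lambda^i$, with all coefficients in $E$. Then $\operatorname{card}(\Gamma_n)$ is bounded by a polynomial in $n$.*

Proof: Choose a basis for the span of $E$ over $\mathbb Q(\lambda)$, and treat each coordinate separately. This reduces the claim to the case $E\subset\mathbb Q(\lambda)$. Let $c\in\Gamma_n$.

If $\lambda$ is transcendental, rescale so that $E\subset\mathbb Z[\lambda]$. By the first representation, $c$ is a Laurent polynomial in $\lambda$ with bounded integer coefficients and degree bounded above. By the second, it contains no negative powers. This leaves a bounded number of possibilities.

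If $\lambda$ is algebraic, rescale so that $E$ consists of algebraic integers. At each non-archimedean place of $\mathbb Q(\lambda)$, one of $\lambda$ and $\lambda^{-1}$ has absolute value at most 1, and hence so does $c$. Thus $c$ is an algebraic integer. Under each embedding into $\mathbb C$, the image of $c$ has modulus $\lesssim n$. To see this, use the second representation if the image of $\lambda$ has modulus below 1, and the first otherwise. The algebraic integers form a lattice under the Minkowski embedding, so there are polynomially many such $c$. $\square$

**Lemma 5.3** *Let $\mathbf W=\operatorname{diag}(\lambda,\mu)$. Let $K_1$ be the projection of $K$ to the first axis, and let $M_n^{(1)}$ and $h_1$ be the quantities of Lemma 5.1 for $K_1$. Put $B_{m,n}=\operatorname{diag}(\lambda^m,\mu^n)Q$. Then, uniformly in $1\le n\le m$,*

$$\log N(K;B_{m,n})=nh+(m-n)h_1+o(m).$$

Proof: By (8), $N(K;B_{m,n})\gtrsim M_nM^{(1)}_{m-n}$, which is the lower bound. If $h_1=-\log|\lambda|$, the upper bound follows by cutting each of the $M_n$ translates of $\mathbf W^nQ$ into $\lesssim|\lambda|^{-(m-n)}$ parts. We may therefore assume that $K_1$ has dimension below 1.

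Write $S(w)=(S_1(w),S_2(w))$. Give a word $w$ of length $l$ the label

$$\Lambda(w)=\big(S_1(w),\ \lfloor S_2(w)/\mu^l\rfloor\big).$$

Let $\mathcal U$ contain one word of length $n$ for each label occurring at that length. Pieces of level $n$ with a common label have the same projection to the first axis, and their union has height $\lesssim|\mu|^n$. Hence $N(K;B_{m,n})\lesssim\operatorname{card}(\mathcal U)\,M^{(1)}_{m-n}$, and it suffices to prove

$$\log\operatorname{card}(\mathcal U)\le nh+O(\log(n+1)). \tag{9}$$

Suppose that two concatenations $w_1\dots w_k$ and $w_1'\dots w_k'$ of words from $\mathcal U$ have the same label and agree in their first $i-1$ blocks. Cancelling these blocks gives

$$\lambda^{-n}\big(S_1(w_i)-S_1(w_i')\big)\in\Gamma_n,\qquad|S_2(w_i)-S_2(w_i')|\lesssim|\mu|^n,$$

where $\Gamma_n$ is formed from the differences of the first coordinates of the digits. A word of $\mathcal U$ is determined by its label. So, by Lemma 5.2, the label of the concatenation and its first $i-1$ blocks leave at most $P(n)$ choices for the $i$-th block, where $P$ is a fixed polynomial. Consequently at most $P(n)^k$ concatenations share a label. For a uniformly random $w\in\mathcal U^k$,

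$$H(\Lambda(w))\ge k\big(\log\operatorname{card}(\mathcal U)-\log P(n)\big). \tag{10}$$

Now fix $n$ and let $k\to\infty$. We have $S_1(w)=Z_k$ with $\beta=\lambda^n$ and $Y_i=S_1(w_i)$. The limit measure $\eta$ is carried by $K_1$, so (7) applies. Replacing $S_1(w)$ by $\lfloor S_1(w)/\lambda^{kn}\rfloor$ in the label therefore lowers its entropy by only $o(k)$. The rounded label takes $\lesssim M_{kn}$ values, because $S(w)$ is at bounded distance from $K$ in the norm $|\cdot|_{kn}$. Hence $H(\Lambda(w))\le knh+o(k)$. Together with (10), this proves (9). $\square$

**Theorem 5.4** *A homogeneous self-affine set in $\mathbb R^N$ has a box-counting dimension if $N\le2$, or if $N=3$ and the IFS falls into the disjoint case.*

Proof: Let $N\le2$. By Lemma 5.1 we may assume that $\mathbf W$ has two eigenvalues of different moduli. After a linear change of coordinates, $\mathbf W=\operatorname{diag}(\lambda,\mu)$ with $|\mu|<|\lambda|$. Apply Lemma 5.3 with $m=\lceil\log\delta/\log|\lambda|\rceil$ and $n=\lceil\log\delta/\log|\mu|\rceil$.

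Now let $N=3$, and suppose that the pieces of level 1 are at least $\zeta>0$ apart. Let $\varrho$ be the smallest modulus of an eigenvalue, and put $\delta=\varrho^n$. Below, $\approx$ denotes equality up to factors polynomial in $n$.

Points in different pieces of level $n$ differ by $\mathbf W^i\mathbf v$ for some $0\le i<n$ and $|\mathbf v|\ge\zeta$. They are therefore at least $\zeta/R$ apart in the norm $|\cdot|_n$. In this norm a cube of side $\delta$ has polynomially bounded diameter, so it meets polynomially many pieces. Hence

$$N_\delta(K)\approx\operatorname{card}(D)^n\,N_\delta(\mathbf W^nK).$$

Write $\mathbb R^3=F\oplus\tilde F$, where the invariant subspace $F$ belongs to the eigenvalues of modulus $\varrho$, and $\tilde F$ to the others. By Lemma 5.1 we may assume that $\tilde F$ has dimension 1 or 2. Let $\tilde{\mathbf W}$ be the restriction of $\mathbf W$ to $\tilde F$. The projection $\tilde K$ of $K$ to $\tilde F$ along $F$ is again of the form (2). The $F$-component of $\mathbf W^nK$ has diameter at most $\delta$ times a polynomial in $n$, so

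$$N_\delta(\mathbf W^nK)\approx N_\delta(\tilde{\mathbf W}^n\tilde K).$$

If all eigenvalues of $\tilde{\mathbf W}$ have modulus $\lambda$, the right side is $\approx N_{\delta/\lambda^n}(\tilde K)$, and Lemma 5.1 applies. Otherwise we may take $\tilde{\mathbf W}=\operatorname{diag}(\lambda,\mu)$ with $\varrho<|\mu|<|\lambda|$. The right side is then $\approx N(\tilde K;B_{m',n'})$, where

$$m'=\Big\lceil\frac{n\log\varrho}{\log|\lambda|}\Big\rceil-n,\qquad n'=\Big\lceil\frac{n\log\varrho}{\log|\mu|}\Big\rceil-n,$$

and Lemma 5.3 applies. In both cases $n^{-1}\log N_{\varrho^n}(K)$ converges. $\square$

## 6 Recurrent networks as IFS

Consider a first-order RNN with $N$ neurons, recurrent matrix $\mathbf W$ and Lipschitz activation function $g$. It reads an alphabet of $A$ symbols, and the symbol $a$ updates its state by

$$f_a(\mathbf x)=G(\mathbf W\mathbf x+\mathbf b_a), \tag{11}$$

where $G$ applies $g$ to each coordinate. With one-of-$A$ input codes, the vectors $\mathbf b_a$ can be chosen freely.

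If $r=\|\mathbf W\|\operatorname{Lip}(g)<1$, the maps (11) form an IFS. We call its attractor $K$ the *activation set*. It is the set of limit points of the states along any input stream that contains every finite word. The upper bound of Tiňo and Hammer (2003) gives

$$\dim_B^+K\le s^*,\qquad\text{where }s^*=\frac{\log A}{-\log r}. \tag{12}$$

For $g(z)=z$ and non-singular $\mathbf W$, activation sets are of the form (2), so Sections 4 and 5 apply directly. The counterexample also transfers to many non-linear activation functions.

**Theorem 6.1** *Let $g$ be Lipschitz, and suppose that on some interval it agrees with a non-constant affine function. For every $\varepsilon>0$ there are a finite alphabet and a contractive RNN with four neurons such that $\mathbf W$ is diagonal and non-singular, $\|\mathbf W\|<\varepsilon$, the IFS falls into the disjoint case, and both inequalities in (1) are strict.*

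Proof: Suppose $g(z_0+v)=g_0+\beta v$ for small $|v|$, with $\beta\ne0$. Let $\mathbf W_0$ and $K'$ be the matrix and attractor from Theorem 4.5. The compositions of length $l$ of that IFS are the maps $\phi_w(\mathbf u)=\mathbf W_0^l\mathbf u+S(w)$. They have the same attractor and also fall into the disjoint case.

Take the words $w$ of length $l$ as input symbols. With $\mathbf 1=(1,1,1,1)^T$, put

$$\mathbf W=\beta^{-1}\mathbf W_0^l,\qquad\mathbf b_w=z_0\mathbf 1-g_0\mathbf W\mathbf 1+\gamma S(w).$$

For large $l$ the network is contractive and $\|\mathbf W\|<\varepsilon$. At the state $g_0\mathbf 1+\beta\gamma\mathbf u$, the net input is $z_0\mathbf 1+\gamma\phi_w(\mathbf u)$. If $\gamma>0$ is small and $\mathbf u\in K'$, the next state is therefore $g_0\mathbf 1+\beta\gamma\phi_w(\mathbf u)$. By uniqueness of the attractor, $K=g_0\mathbf 1+\beta\gamma K'$. $\square$

The theorem covers rectified and saturated linear units, as well as smooth, strictly increasing sigmoids with a linear stretch.

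## 7 RNNs with smooth sigmoids

Call $g$ a *smooth sigmoid* if it is bounded and $C^\infty$, with a positive bounded derivative. Such a function need not be affine anywhere. We shall instead do the arithmetic on signals whose amplitude decays exponentially.

**Theorem 7.1** *Let $g$ be a smooth sigmoid and $0<\varepsilon<1/2$. There are $N$ and $A$, and RNNs with $N$ neurons, $A$ symbols and arbitrarily small $\|\mathbf W\|$, that fall into the disjoint case and satisfy*

$$\dim_HK<\dim_B^-K\le\varepsilon s^*,\qquad\dim_B^+K\ge(1-\varepsilon)s^*.$$

*The matrices $\mathbf W$ in this construction are singular.*

Proof: Fix a Liouville number $\theta\in(0,1)$. Throughout the proof, $p/q$ runs through a sequence of reduced fractions in $[0,1]$ with $q\to\infty$ and $\log|\theta-p/q|/\log q\to-\infty$. Choose integers $k,m\ge2$ such that

$$\frac{k^{-1}\log m+\log2}{\log(m+1)}<\varepsilon,\qquad\frac{\log m}{(1+k^{-1})\log(m+1)}>1-\varepsilon. \tag{13}$$

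The alphabet consists of the *data symbols* $0,\dots,m-1$ and a reset symbol $\#$.

*Step 1: the network.* Since $g$ is not affine, there is a $b$ with $g'(b)\ne g'(0)$. The function $\Delta(v)=g(v+b)-g(v)$ satisfies $\Delta(0)\ne0$ and $\Delta'(0)\ne0$. By solving a Vandermonde system, choose $c_1,\dots,c_k$ such that $\sum_ic_ii^j$ equals $1/\Delta'(0)$ for $j=1$, and 0 for all other $j\in\{0,\dots,k-1\}$. Then

$$\psi(v)=\sum_{i=1}^kc_i\Delta(iv)$$

is bounded and Lipschitz, and $|\psi(v)-v|\lesssim|v|^k$ for all $v$. For a small $\rho>0$, define maps of $\mathbf u=(u_1,u_2)\in\mathbb R^2$ by

$$\phi_a(\mathbf u)=\rho\,\big(\psi(u_1),\ \psi(2u_2+\theta^au_1)\big)\quad(0\le a<m),\qquad\phi_\#(\mathbf u)=\mathbf u_0=(\rho,0).$$

For every symbol $a$, including $\#$, each coordinate of $\rho^{-1}\phi_a$ is a linear combination of terms $\Delta(\mathbf v\cdot\mathbf u)$. Allot two neurons to each such term. The first receives the net input $\mathbf v\cdot\mathbf u$. The second receives $\mathbf v\cdot\mathbf u+b$ when the current symbol is $a$, and $\mathbf v\cdot\mathbf u$ otherwise. The difference of their activations is the required term when the symbol is $a$, and exactly zero otherwise.

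We obtain matrices $\mathbf B,\mathbf C$ and vectors $\mathbf b_a$, all independent of $\rho$, with

$$\phi_a(\mathbf u)=\rho\,\mathbf C\,G(\mathbf B\mathbf u+\mathbf b_a).$$

Let $K_0$ be the activation set of the network (11) with recurrent matrix $\rho\mathbf B\mathbf C$, and let $U$ be the attractor of $\{\phi_a\}$. Both systems are contractive for small $\rho$. Since $\rho\mathbf Cf_a(\mathbf x)=\phi_a(\rho\mathbf C\mathbf x)$, we have

$$U=\rho\mathbf CK_0,\qquad K_0=\bigcup_aG(\mathbf BU+\mathbf b_a).$$

So $K_0$ and $U$ have the same three dimensions. The set $U$ consists of the origin and the points $\phi_w(\mathbf u_0)$, where $w$ is a finite, possibly empty, word of data symbols. It is countable, so $\dim_HU=0$.

*Step 2: linearization.* For a data symbol $a$, let $\mathbf T_a\mathbf u=(u_1,2u_2+\theta^au_1)$. There is an $L\ge3$, independent of $\rho$, such that

$$|\phi_a(\mathbf u)|\le L\rho|\mathbf u|,\qquad|\phi_a(\mathbf u)-\rho\mathbf T_a\mathbf u|\le L\rho|\mathbf u|^k.$$

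Assume that $\sigma=2L\rho<1$. For a data word $w=a_1\dots a_n$, put

$$P_w(X)=\sum_{i=1}^n2^{i-1}X^{a_i}.$$

This polynomial determines $w$. Replace the maps in $\phi_w$ by their linear parts one at a time, starting with the outermost. Each of the $n$ replacements changes the result by at most $(L\rho)^n|\mathbf u|^k$. Hence

$$|\phi_w(\mathbf u)|\le\sigma^n|\mathbf u|,\qquad\Big|\phi_w(\mathbf u)-\rho^n\big(u_1,\ 2^nu_2+P_w(\theta)u_1\big)\Big|\le\sigma^n|\mathbf u|^k. \tag{14}$$

*Step 3: scales with few occupied boxes.* Given $p/q$, let $n$ be the largest integer with $|\theta-p/q|\le\sigma^n$. Then $\log q=o(n)$. Put $l=\lceil n/k\rceil$.

Words of length at least $n$ give points within $\sigma^n$ of the origin. There are at most $m^{l+1}$ words of length at most $l$. Every other word has the form $wv$, where $v$ has length $l$ and $w$ has some length $j<n$. The point $\mathbf u=\phi_v(\mathbf u_0)$ satisfies $|\mathbf u|^k\le\sigma^n$. By (14), $\phi_w(\mathbf u)$ lies within $(m+1)\sigma^n$ of

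$$\rho^j\big(u_1,\ 2^ju_2+P_w(p/q)\,u_1\big).$$

Here we used $|P_w(\theta)-P_w(p/q)|\le m2^j|\theta-p/q|$. The number $P_w(p/q)$ is a multiple of $q^{-m}$ in $[0,2^n)$. Counting the choices of $j$, $v$ and this number, we get

$$N_{\sigma^n}(U)\lesssim n\,m^l\,q^m\,2^n.$$

Therefore

$$\dim_B^-U\le\frac{k^{-1}\log m+\log2}{-\log\sigma}. \tag{15}$$

*Step 4: scales with many occupied boxes.* Put $\gamma=4^{-m}$. Call a set $\mathcal U$ of data words of length $n$ *separated* if the numbers $P_w(\theta)$ for distinct $w\in\mathcal U$ are at least $\gamma^n$ apart. Take $\rho$ so small that $\psi(v)\ge v/2$ on $[0,\rho]$, and

$$(4L\sigma^{k-1})^{1/k}\le\frac{\gamma}{8L}.$$

Again let $l=\lceil n/k\rceil$, and let $\mathbf u=\phi_0^{\,l}(\mathbf u_0)$. Then $u_1\ge(\rho/2)^{l+1}$ and $|\mathbf u|\le\sigma^{l+1}$. For distinct words in a separated set, the linear terms in (14) differ by at least

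$$\xi_n=(\gamma\rho)^n(\rho/2)^{l+1}.$$

The error in (14), divided by $\xi_n$, is at most

$$(2L/\gamma)^n\,(4L\sigma^{k-1})^{l+1}\le4^{-n}.$$

So the points $\phi_w(\mathbf u)\in U$, $w\in\mathcal U$, are at least $\xi_n/2$ apart, and

$$N_{\xi_n/4}(U)\ge\operatorname{card}(\mathcal U). \tag{16}$$

For distinct words in $\{0,1\}^n$, the numbers $P_w(\theta)$ differ by non-zero integer multiples of $1-\theta$. These words are thus separated for all large $n$, and (16) gives $\dim_B^-U>0$.

Next, given $p/q$, take $n=\lfloor\log_2q\rfloor$. For distinct data words $w,w'$ of length $n$, the polynomial $P=P_w-P_{w'}$ is non-zero and has degree below $m$. Its coefficients are integers of modulus below $q$. Since $q$ does not divide its leading coefficient, $P(p/q)\ne0$, and so $|P(p/q)|\ge q^{1-m}$. For large $q$,

$$|P(\theta)|\ge q^{1-m}-2mq\,|\theta-p/q|\ge q^{-m}\ge\gamma^n.$$

Thus all $m^n$ data words are separated for infinitely many $n$. By (16),

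$$\dim_B^+U\ge\frac{\log m}{-\log(\gamma\rho)-k^{-1}\log(\rho/2)}. \tag{17}$$

*Step 5: conclusion.* Since $K_0$ is infinite, $\mathbf B\mathbf C\ne\mathbf 0$. Hence $s^*=\log(m+1)/(-\log\rho+O(1))$ as $\rho\to0$. By (13), (15) and (17), for all sufficiently small $\rho$,

$$0=\dim_HK_0<\dim_B^-K_0<\varepsilon s^*,\qquad\dim_B^+K_0>(1-\varepsilon)s^*.$$

Finally, add one uncoupled neuron with the updates $y\mapsto g(\kappa y+n_a)$, where the $n_a$ are distinct integers. For small $\kappa>0$, these maps send the closure of the range of $g$ to disjoint sets. The enlarged network then falls into the disjoint case, and $\|\mathbf W\|$ is unchanged. By (12), the upper box-counting dimension of the activation set of the new neuron tends to 0 with $\kappa$. Lemma 2.2 completes the proof. $\square$

## 8 Discussion

The bounds of Tiňo and Hammer (2003) enclose the chain (1). Theorem 6.1 shows that both inequalities of this chain can be strict within their setting, that is, with a bounded, injective, differentiable activation function, a non-singular recurrent matrix and disjoint pieces. Theorem 7.1 shows that, once singular matrices are admitted, the two box-counting dimensions of a tanh network can lie near opposite ends of the interval $[0,s^*]$. In both cases the input source is an automaton with a single state.

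The closest earlier counterexamples are the two mentioned in the introduction. Jurga (2023) constructed an invariant set of an expanding toral endomorphism with no box-counting dimension. There the oscillation is built into a subshift that is not sofic. Baker et al. (2025) built it into two bi-Lipschitz maps of the line. In our example the maps are affine and all sequences are allowed. Moreover, the inverses of the maps in Theorem 4.5 define a locally affine expanding map near $K'$. So $K'$ is a locally maximal repeller, conjugate to a full shift, with no box-counting dimension.

Several ingredients have precedents. Splitting a word into blocks that are visible in different sets of coordinates is the method of Bedford (1984), McMullen (1984) and Kenyon and Peres (1996). The digits $\{0,1,\theta\}$ are familiar from projections of the Sierpiński gasket (Kenyon, 1997). Baker (2021) and Bárány and Käenmäki (2021) used very well approximable parameters to produce nearly coinciding pieces. The nearest idea is due to Baker, Fraser and Máthé (2019). They showed that sums which stay separated below their natural scale can raise the box-counting dimension of a self-similar set with a condensation set. In (4) there is no condensation set, and the competition between two further coordinates takes over its role. In Section 7, the finite differences are a standard tool of network approximation theory (Pinkus, 1999). Computing at small amplitudes, where a sigmoid is nearly linear, is also a known device (e.g. Korsky & Berwick, 2019).

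The results limit what can be asked of a dimension formula valid for all weights. By Theorems 4.1 and 4.3, $\dim_B^+K_\theta$ is below $2.412$ at every rational $\theta$ and above $2.430$ at every irrational $\theta$. It is therefore discontinuous everywhere, and no finite-precision knowledge of $\theta$ determines it to within $0.009$. On the other hand, our networks use specially arranged weights, which a random initialization produces with probability zero. They do not conflict with dimension formulas for almost all parameters (Falconer, 1988; Feng & Simon, 2022).

We leave three cases open: planar self-affine sets whose maps have different linear parts, self-affine sets with rational data, and tanh networks with a non-singular recurrent matrix.

## 9 Conclusion

The activation set of a contractive recurrent network need not have a box-counting dimension. With linear neurons this yields a self-affine set in $\mathbb R^3$, and a strongly separated one in $\mathbb R^4$, whose Hausdorff, lower box-counting and upper box-counting dimensions all differ. By the entropy-rate formula, these are the smallest ambient dimensions for homogeneous examples. With any smooth sigmoid, and arbitrarily small singular recurrent matrices, the box-counting exponent can move forever between almost the full scaled entropy of the input and an arbitrarily small fraction of it.
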